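# On asymptotic linearity and the estimation of cross-information quantities without finite Fisher information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cassart, Hallin and Paindaveine estimate a cross-information quantity $\mathcal J(g)$ by a line search whose justification requires asymptotic linearity of a rank statistic, but not local asymptotic normality. We ask when the method works at *every* error density $g$ with $\mathcal J(g)<\infty$. The setting is linear regression with i.i.d. finite-variance regressors $X$ and a nondecreasing, absolutely continuous score $\varphi$ satisfying Hoeffding's integrability condition. We obtain three exact answers. For bounded regressors, the method always works if and only if $\sqrt{\varphi'}$ satisfies a weak reverse Hölder inequality. For van der Waerden and log-rank scores, it always works if and only if $\mathrm P(\|X\|>x)=O(x^{-2}/\log x)$. For Winsorized Wilcoxon scores, it always works if and only if $X$ is bounded. Whenever one of these conditions fails, we construct a density with finite cross-information at which asymptotic linearity is false and the estimator is inconsistent.

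*AMS subject classifications:* Primary 62G20; secondary 62G05, 62J05.

*Keywords and phrases:* R-estimation, cross-information, asymptotic linearity, reverse Hölder inequality.

## 1. Introduction

### 1.1. Asymptotic linearity and Fisher information

R-estimation in regression rests on the asymptotic linearity theorems of Jurečková [11] and Koul [13]. Jurečková's theorem allows for all monotone square-integrable scores, provided that the error density has finite Fisher information. Yet Fisher information appears nowhere in its conclusion. The slope of the rank statistic is a cross-information quantity, which is finite for many more densities.

### 1.2. Cross-information quantities

For an absolutely continuous score $\varphi$ and a density $g$ with distribution function $G$, the cross-information for location can be written as

$$\mathcal J(g)=\int_{\mathbb R}\varphi'(G(z))\,g^2(z)\,dz=\int_0^1 g(G^{-1}(u))\,\varphi'(u)\,du. \tag{1.1}$$

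No derivative of $g$ is involved. With van der Waerden scores, for instance, (1.1) is finite for triangular densities and for gamma densities with shape parameter in $(1,2]$. It also tolerates jumps and square-integrable poles inside the support. Fisher information is infinite in all these cases.

Building on [6], Cassart, Hallin and Paindaveine [1] estimate $\mathcal J(g)$ by following a rank statistic along a half-line. Their extension of [6] consists in dropping local asymptotic normality and postulating only asymptotic linearity, as their Assumption (A). The widest range one could hope for is thus the set of all densities with $\mathcal J(g)<\infty$. We study when that range is attained.

### 1.3. Earlier results

Four lines of work bear on this question.

(a) Under finite Fisher information, linearity holds for all monotone square-integrable scores [11]. Heiler and Willers [7] reduce the design requirements to a Noether condition, through a convexity argument that we also use.

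(b) For bounded scores, weighted empirical processes allow Fisher information to be traded for uniform continuity of $g$; see Koul [14].

(c) For Wilcoxon scores, $\int g^2<\infty$ is known to justify the usual efficacy formula (Olshen [15]). The Wilcoxon case below should be regarded as known in substance.

(d) Chernoff and Savage [2], Hájek [5] and Hoeffding [9] obtain asymptotic normality under general alternatives. They do not settle whether the centering has slope $\mathcal J(g)$. That step calls for differentiation under an integral sign, and hence for further conditions, as in Hodges and Lehmann [8].

To our knowledge, neither the sufficiency of $\mathcal J(g)<\infty$ for unbounded scores nor any of the necessary conditions below has been established before. It turns out that, without finite Fisher information, the tails of the regressors interact with the shape of the score. Section 2 gives a general counterexample and shows that it is sharp in three settings. Proofs are collected in the Appendix.

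## 2. Linearity and consistency under finite cross-information

Let $Y_i=\vartheta'X_i+Z_i$, $i=1,\dots,n$, where $\vartheta\in\mathbb R^k$, $k$ is fixed, and the $Z_i$ are i.i.d. with density $g$. The following two assumptions are in force throughout.

**Assumption (X).** The $X_i$ are i.i.d. copies of a vector $X$ with mean zero and identity covariance, and are independent of the errors. We write $p(x):=\mathrm P(\|X\|>x)$.

**Assumption (S).** The score $\varphi$ is nonconstant, nondecreasing and locally absolutely continuous on $(0,1)$. Its derivative $w:=\varphi'$ satisfies $\int_0^1\sqrt{r(1-r)}\,w(r)\,dr<\infty$.

The integrability condition is Hoeffding's [9]. It implies $\varphi\in L^2$ and is implied by $\varphi\in L^{2+\varepsilon}$.

Let $R_i(\theta)$ be the rank of $Y_i-\theta'X_i$, with ties broken by index. Put $a(i):=\varphi(i/(n+1))$ and

$$\mathbf S^{(n)}(\theta):=n^{-1/2}\sum_{i=1}^n(X_i-\bar X)\,a(R_i(\theta)),\qquad S_n(t):=\mathbf S^{(n)}(\vartheta+n^{-1/2}t).$$

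As in [1], the preliminary estimator is subject to the following condition.

**Assumption (B).** Both $n^{1/2}(\hat\vartheta-\vartheta)$ and $1/\|\mathbf S^{(n)}(\hat\vartheta)\|$ are $O_{\rm P}(1)$.

In the undiscretized form recommended in [1], the estimator is $\mathcal J^{(n)}:=1/\lambda^{(n)}$, where

$$\lambda^{(n)}:=\inf\Big\{\lambda>0:\ \mathbf S^{(n)}\big(\hat\vartheta+n^{-1/2}\lambda\,\mathbf S^{(n)}(\hat\vartheta)\big)'\,\mathbf S^{(n)}(\hat\vartheta)<0\Big\}.$$

Call the pair $(\varphi,X)$ *universal* if, for every density with $\mathcal J(g)<\infty$ and every $R>0$,

$$\sup_{\|t\|\le R}\|S_n(t)-S_n(0)+\mathcal J(g)\,t\|=o_{\rm P}(1). \tag{2.1}$$

We always have $\mathcal J(g)>0$ and $\mathrm E\|S_n(0)\|^2=O(1)$. Under (2.1) and (B), the scalar product defining $\lambda^{(n)}$ equals $(1-\lambda\mathcal J(g))\|\mathbf S^{(n)}(\hat\vartheta)\|^2+o_{\rm P}(1)$, uniformly for bounded $\lambda$. Hence, **for a universal pair, $\mathcal J^{(n)}$ is consistent whenever $\mathcal J(g)<\infty$ and (B) holds.**

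We now describe the obstruction to universality. Let $\Lambda(u):=\int_0^u\sqrt w$, which is finite by (S) and the Cauchy–Schwarz inequality. For $p\in[0,1]$ and distinct $u,v\in[0,1]$, in either order, define

$$\Gamma_p(u,v):=\int_{u\wedge v}^{u\vee v}\min\{|r-u|,\ p|v-r|\}\,w(r)\,dr,\qquad 
\Theta(p):=\limsup_{|v-u|\to0}\frac{\Gamma_p(u,v)}{(\Lambda(v)-\Lambda(u))^2},$$

with $0/0:=0$. The denominator is the least cross-information needed to fit the quantiles between $u$ and $v$ into a unit length. The numerator measures the effect on the ranks of moving a fraction $p$ of the corresponding observations past the others.

**Proposition 2.1.** *Suppose that*

$$\sup_{x>0}x^2\,\Theta(p(x))=\infty. \tag{2.2}$$

*Then there exist a compactly supported density $g$ with $\mathcal J(g)<\infty$, a sequence $n_j\uparrow\infty$ and an open ball $\mathcal T\subset\mathbb R^k$ such that*

*(i) $\inf_{t\in\mathcal T}\|S_{n_j}(t)\|\to\infty$ in probability;*

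*(ii) for some preliminary estimator satisfying (B) and some $c>0$, we have $\liminf_j\mathrm P(\mathcal J^{(n_j)}>K)\ge c$ for every $K$.*

By (i), even the pointwise linearity postulated in [1] fails, whatever finite slope is proposed. The next three results identify settings in which (2.2) is the only obstruction. We write $3I$ for the interval with the same center as $I$ and three times its length.

**Proposition 2.2.** *Let $X$ be bounded. Then $(\varphi,X)$ is universal if and only if, for some constant $C$,*

$$|I|\int_I\varphi'\le C\Big(\int_{3I}\sqrt{\varphi'}\Big)^2\quad\text{for all intervals $I$ with }3I\subset[0,1]. \tag{2.3}$$

*If (2.3) fails, then (2.2) holds for every $X$, bounded or not.*

Condition (2.3) is known in analysis as a weak reverse Hölder inequality. Smoothness does not imply it. To see this, let $c_j$ be the center of $I_j=[2\cdot4^{-j},3\cdot4^{-j}]$, let $\beta\ge0$ be a nonzero smooth function supported in $[-1/2,1/2]$, and take

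$$w(u)=e^{-1/u}+\sum_{j\ge1}e^{-j^2}\beta\big(8^j(u-c_j)\big).$$

The resulting score is strictly increasing and belongs to $C^\infty[0,1]$. On $I_j$, however, (2.3) requires a constant of order $2^j$.

For the classical scores we can handle all regressors satisfying (X). The symbol $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity.

**Proposition 2.3.** *Assume that*

$$w(u)\asymp w_0(u)+w_1(1-u),\qquad w_i(u):=u^{-\alpha_i}\log^{-\beta_i}(e/u), \tag{2.4}$$

*where each $(\alpha_i,\beta_i)$ is either $(0,0)$ or belongs to $(0,3/2)\times[0,\infty)$. Put $\alpha:=\max(\alpha_0,\alpha_1)$.*

*(i) If $\alpha<1$, then $(\varphi,X)$ is universal.*

*(ii) If $\alpha=1$, it is universal if and only if $p(x)=O(x^{-2}/\log x)$ as $x\to\infty$.*

*(iii) If $\alpha>1$, it is universal if and only if $p(x)=O(x^{-2/(2-\alpha)})$ as $x\to\infty$.*

*When the condition in (ii) or (iii) fails, (2.2) holds.*

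Wilcoxon scores fall under (i). Case (ii) contains the van der Waerden score $\Phi^{-1}(u)$, for which $(\alpha_i,\beta_i)=(1,1/2)$, and the log-rank score $-\log(1-u)$. For these two scores, $\mathrm E\|X\|^2\log(e+\|X\|)<\infty$ is sufficient. Finite variance is not: place mass proportional to $j^{-2}x_j^{-2}$ at $\pm x_j$, with $\log x_j=j^3$, and standardize.

**Proposition 2.4.** *Let $\varphi$ be constant on some nondegenerate interval. Then (2.2) holds for every unbounded $X$. Consequently, $(\varphi,X)$ is universal if and only if $X$ is bounded and (2.3) holds.*

For Winsorized Wilcoxon scores, $w$ is the indicator of an interval $K$. Condition (2.3) holds, because $|3I\cap K|\ge|K||I|$ whenever $I$ meets $K$. These scores are therefore universal with bounded regressors, but not with Gaussian ones.

**An explicit illustration.** The mechanism behind Proposition 2.3(ii) is easiest to see in a design that changes with $n$, and so lies outside (X). Let $g$ be continuous and symmetric on $[0,1]$, with $g(z)=c/\log^2z$ near zero. Its van der Waerden cross-information is finite. Consider two samples of sizes $m=\lfloor\log n\rfloor$ and $n-m$, so that Noether's condition holds, and the statistic $m^{-1/2}\sum_{i\le m}\Phi^{-1}(R_i/(n+1))$.

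Subtract $m^{-1/2}$ from the first sample. The number $N$ of observations that become negative tends to infinity in probability. With probability tending to one, their ranks drop from at least $n/m^2$ to at most $m$, so that each of their scores drops by more than $\sqrt m$. No rank in the first sample increases. The statistic thus decreases by at least $N$, whereas linearity predicts a decrease of $\mathcal J(g)$.

Finally, these failures do not mean that $\mathcal J(g)$ cannot be estimated. The following construction uses Donoho's lower-envelope idea [3].

**Proposition 2.5.** *Let $F_n$ be the empirical distribution of the residuals at any root-$n$ consistent estimator of $\vartheta$. The infimum of $\mathcal J$ over all densities whose distribution lies at Lévy distance less than $n^{-1/5}$ from $F_n$ converges in probability to $\mathcal J(g)$.*

## 3. Conclusion

For van der Waerden and log-rank scores, the estimator of [1] is consistent at every density for which its target is finite, exactly when the regressor tails satisfy a logarithmic strengthening of Chebyshev's bound. For bounded regressors, the scores with this property are exactly those satisfying (2.3). In the settings of Propositions 2.2–2.4, pointwise linearity, uniform linearity and consistency under (B) are equivalent, when each is required at all densities with finite cross-information.

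For a general score combined with unbounded regressors, we have proved only that universality requires the supremum in (2.2) to be finite. Scores with a singular component, such as the sign score, and general deterministic designs are not covered.

## Appendix A: Proofs

Write $\delta:=n^{-1/2}$, $Q:=G^{-1}$, $h:=g\circ Q$, $U_i:=G(Z_i)$ and $\mathcal J:=\mathcal J(g)$. The function $f:=\Lambda\circ G$ is absolutely continuous, with $f'=\sqrt{w(G)}\,g$ a.e. Thus

$$\mathcal J=\int_0^1hw=\int_{\mathbb R} f'^2.$$

The letters $c$ and $C$ denote positive constants that do not depend on $n$.

### A.1. Preliminaries

Let $(V_i)$ be i.i.d. copies of a real variable $V$, independent of the errors. Put $e_i:=Z_i-\delta V_i$, and let $R_i$ and $R_i^V$ be the ranks of $Z_i$ and $e_i$. Define

$$B_n[V]:=\sum_i\big(a(R_i^V)-a(R_i)\big)e_i .$$

By the rearrangement inequality, $B_n[V]$ is nonnegative and convex in $(V_1,\dots,V_n)$. For $V=t'X$ we write

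$$B_n(t):=B_n[t'X]=D_n(t)-D_n(0)+t'S_n(0).$$

Here $D_n(t):=\sum_i(a(R_i^V)-\bar a)e_i$ is Jaeckel's dispersion [10], a convex function with subgradient $-S_n(t)$.

Let $\chi_i(r):=1\{R_i\le(n+1)r\}$, define $\chi_i^V(r)$ similarly, and put $r_n:=\lfloor(n+1)r\rfloor/n$. Since $|r_n-r|\le\min(r,1-r,1/n)$,

$$\mathrm E\,\frac1n\sum_i\big|\chi_i(r)-1\{U_i\le r\}\big|
=\mathrm E\Big|r_n-\frac1n\sum_i1\{U_i\le r\}\Big|\le3\sqrt{\frac{r(1-r)}n}. \tag{A.1}$$

The differences $a(R_i)-a(R_i^V)=\int(\chi_i^V-\chi_i)w$ sum to zero. Moreover, $\sum_i\chi_i^V1\{e_i\le z\}=\min(nr_n,\#\{i:e_i\le z\})$. It follows that

$$\begin{aligned}
B_n[V]&=\int\sum_i\big(a(R_i)-a(R_i^V)\big)1\{e_i\le z\}\,dz\\
&=\iint\min\Big\{\sum_i(1-\chi_i(r))1\{e_i\le z\},\ \sum_i\chi_i(r)1\{e_i>z\}\Big\}\,w(r)\,dr\,dz.
\end{aligned}\tag{A.2}$$

To compute the mean, let

$$\varphi_n(u):=\mathrm E[a(R_1)\mid U_1=u]=\mathrm E\,a(1+\mathrm{Bin}(n-1,u)),\qquad \Psi_n(u):=\int_0^u\varphi_n.$$

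The first integrand in (A.2) is nonnegative, with expectation $n\{\mathrm E\Psi_n(G(z+\delta V))-\Psi_n(\mathrm EG(z+\delta V))\}$. Expressing this Jensen gap through $\Psi_n''$ gives

$$\mathrm EB_n[V]=n\iint\kappa_{\delta V}(z,r)\,\varphi_n'(r)\,dr\,dz, \tag{A.3}$$

where

$$\kappa_W(z,r):=\min\{\mathrm E(G(z+W)-r)_+,\ \mathrm E(r-G(z+W))_+\}.$$

We use the convexity lemma [16] in the following form. If finite random convex functions on a Euclidean space converge pointwise in probability to a deterministic quadratic, then they converge uniformly on compact sets in probability. So do their subgradients, as one sees by bounding them by difference quotients.

One half of linearity holds without any further condition.

**Lemma A.1.** *Let $\mathcal J<\infty$. Uniformly for $s,t$ in any compact set,*

$$(t-s)'(S_n(s)-S_n(t))\ge\mathcal J\|t-s\|^2-o_{\rm P}(1),\qquad B_n(t)\ge\tfrac12\mathcal J\|t\|^2-o_{\rm P}(1).$$

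*Proof.* We decompose the statistic into quantile levels, as in the theory of rank scores [4]. With $V=t'X$,

$$S_n(t)=\int_0^1 S_n^r(t)\,w(r)\,dr,\qquad S_n^r(t):=\delta\sum_iX_i\big(r_n-\chi_i^V(r)\big).$$

The vector $-S_n^r(t)$ is a subgradient of $t\mapsto\min_b\sum_i\rho_{r_n}(e_i-b)$, where $\rho_r(x):=x(r-1\{x<0\})$.

For a.e. $r$, the function $G$ has derivative $h(r)\in(0,\infty)$ at $Q(r)$. For such $r$, the standard quantile expansion [12, 16] reads

$$\sum_i\big[\rho_{r_n}(Z_i-Q(r)-\delta(b+t'X_i))-\rho_{r_n}(Z_i-Q(r))\big]
=L_n(b,t)+\tfrac12h(r)(b^2+\|t\|^2)+o_{\rm P}(1),$$

where $L_n$ is linear with $O_{\rm P}(1)$ coefficients. Only differentiability at $Q(r)$ is needed here. Indeed, with $T:=b+t'X$, the nonlinear part has mean $n\mathrm E\int_0^{\delta T}(G(Q(r)+y)-r)\,dy$, which converges by dominated convergence. Its variance is at most $\mathrm E[T^2;|Z-Q(r)|\le\delta|T|]\to0$.

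Minimizing over $b$ and applying the convexity lemma yields $S_n^r(t)=S_n^r(0)-h(r)t+o_{\rm P}(1)$, uniformly on compact sets. Hence

$$\sup_{s,t}\Big(h(r)\|t-s\|^2-(t-s)'\big(S_n^r(s)-S_n^r(t)\big)\Big)_+$$

tends to zero in probability. Subgradients are monotone, so this supremum is at most $Ch(r)$. Integrating against $w$ and using dominated convergence proves the first claim. The second follows from $B_n(t)=\int_0^1t'(S_n(0)-S_n(\tau t))\,d\tau$, whose integrand is nonnegative. $\square$

Lemma A.1 reduces (2.1) to a bound on expectations. Suppose that, for each $t$, there are variables $\tilde B_n\ge0$ such that

$$\mathrm P(\tilde B_n\ne B_n(t))\to0,\qquad\limsup_n\mathrm E\tilde B_n\le\tfrac12\mathcal J\|t\|^2. \tag{A.4}$$

The lemma gives $\mathrm E(\frac12\mathcal J\|t\|^2-\tilde B_n)_+\to0$. Therefore $\tilde B_n\to\frac12\mathcal J\|t\|^2$ in $L^1$, and the convexity lemma yields (2.1).

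### A.2. Proof of Proposition 2.1

*Step 1: two groups of regressors.* We find an open ball $\mathcal T$, a constant $c\in(0,1]$, sets $C_j^0,C_j^1\subset\mathbb R^k$, and numbers $p_j\in(0,1]$ and $d_j>0$ such that

$$\mathrm P(X\in C_j^0)\ge c,\qquad\mathrm P(X\in C_j^1)\ge cp_j,\qquad d_j^2\,\Theta(p_j)>4^j,$$

and $t'(y^1-y^0)\ge d_j$ for all $t\in\mathcal T$, $y^0\in C_j^0$ and $y^1\in C_j^1$.

If $\Theta(1)=\infty$, take $p_j=1$ and $d_j$ constant. Let $C_j^0$ and $C_j^1$ be small fixed balls around two distinct points of the support of $X$, and let $\mathcal T$ be a small ball around the difference of these points.

If $\Theta(1)<\infty$, then (2.2) and $\Theta(p)\le\Theta(1)$ provide $x_j\to\infty$ with $x_j^2\Theta(p_j)\to\infty$, where $p_j:=p(x_j)$. By compactness of the sphere, there is a unit vector $e$ such that, along a subsequence,

$$C_j^1:=\big\{y:\|y\|>x_j,\ \big\|y/\|y\|-e\big\|<1/4\big\}$$

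has probability at least $cp_j$. Let $\mathcal T$ be the ball with center $e$ and radius $1/4$, so that $t'y\ge\|y\|/2$ on $\mathcal T\times C_j^1$. Take for $C_j^0$ a fixed bounded set of positive probability, put $d_j:=x_j/4$, and pass to a further subsequence.

*Step 2: the density.* Choose intervals $I_j$, with endpoints $u_j$ and $v_j$, such that

$$d_j^2\,\Gamma_{p_j}(u_j,v_j)\ge4^j\sigma_j^2,\qquad\sigma_j:=\int_{I_j}\sqrt w>0.$$

By the definition of $\Theta$, they can be taken so short that

$$|I_j|\le2^{-j},\qquad d_j\int_{I_j}\sqrt{r(1-r)}\,w(r)\,dr\le1,\qquad n_j:=\big\lceil(2^{-j}d_j/\sigma_j^2)^2\big\rceil>n_{j-1},$$

with $n_0:=1$. Retaining infinitely many indices, we may assume that $u_j<v_j$. The opposite orientation is handled by the reflection $(Z,t,r)\mapsto(-Z,-t,1-r)$.

Put $\ell_j:=d_j/(2\sqrt{n_j})$ and

$$h_j:=\frac{2\sigma_j\,1_{I_j}}{\ell_j\big(\sqrt w+\sigma_j/|I_j|\big)},\qquad h(r):=\sqrt{r(1-r)}+\sum_jh_j(r),\qquad Q(u):=\int_0^u\frac{dr}{h(r)}.$$

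Since $\sum_j|I_j|<\infty$, the function $h$ is finite a.e. Thus $Q$ is bounded and absolutely continuous, with $Q'>0$ a.e. Its inverse $G$ is therefore absolutely continuous, with a compactly supported density $g$ such that $g\circ Q=h$ a.e. We have

$$\int_{I_j}\frac1{h_j}=\ell_j,\qquad\int h_jw\le\frac{2\sigma_j^2}{\ell_j}\le8\cdot2^{-j}.$$

Hence $Q(v_j)-Q(u_j)\le\ell_j$ and, by (S), $\mathcal J(g)<\infty$.

*Step 3: proof of (i).* Take $n=n_j$ and drop the index $j$. Fix $t\in\mathcal T$, and let $b:=\sup_{y\in C^0}t'y$. The interval

$$[\,Q(v)-\delta(b+d),\ Q(u)-\delta b\,]$$

has length at least $\ell$. For $z$ in this interval, $e_i\le z$ whenever $X_i\in C^1$ and $U_i\le v$. Likewise, $e_i>z$ whenever $X_i\in C^0$ and $U_i>u$.

For $r\in I$, let $m(r):=c\min\{r-u,\,p(v-r)\}$, which is at most $\min(r,1-r)$. Each of the counts

$$\#\{i:r<U_i\le v,\ X_i\in C^1\},\qquad\#\{i:u<U_i\le r,\ X_i\in C^0\}$$

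is stochastically at least $\mathrm{Bin}(n,m(r))$. Its expected shortfall below $nm(r)$ is thus at most $\sqrt{nm(r)}$. Together with (A.1), this bounds the minimum in (A.2) from below by $nm(r)-\xi(r)$. Here $\xi(r)\ge0$ depends on neither $t$ nor $z$, and $\mathrm E\xi(r)\le C\sqrt{nr(1-r)}$. Consequently,

$$\inf_{t\in\mathcal T}B_n(t)\ge cn\ell\,\Gamma_p(u,v)-\ell\int_I\xi w\ge c\,2^{j-1}-O_{\rm P}(1).$$

Convexity gives $B_n(t)\le t'(S_n(0)-S_n(t))$, and (i) follows.

*Step 4: proof of (ii).* Let $\tilde\vartheta$ be the least squares slope estimator, fitted with an intercept, and fix a unit vector $e$. Let $\hat\vartheta$ be whichever of $\tilde\vartheta$ and $\tilde\vartheta+\delta e$ gives the larger value of $\|\mathbf S^{(n)}\|$. By Lemma A.1, that value is at least $\mathcal J/2-o_{\rm P}(1)$, so (B) holds.

Put $\hat t:=\sqrt n(\hat\vartheta-\vartheta)$ and $\hat S:=S_n(\hat t)$. By the central limit theorem, the event $\{\sqrt n(\tilde\vartheta-\vartheta)\in\mathcal T\}$ has a positive limiting probability. On this event, (i) shows that $\|\hat S\|\to\infty$ in probability along $(n_j)$.

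Lemma A.1 on the sphere of radius $R$, followed by convexity, gives

$$D_n(t)-D_n(0)\ge\mathcal JR\|t\|/4\qquad\text{for all }\|t\|\ge R, \tag{A.5}$$

with a probability whose lower limit tends to one as $R\to\infty$. By the definition of $\lambda^{(n)}$, the function $\lambda\mapsto D_n(\hat t+\lambda\hat S)$ is nonincreasing on $[0,\lambda^{(n)})$. Its initial value is at most $D_n(0)+\|\hat S\|\|\hat t\|$. Comparing with (A.5), we obtain

$$\lambda^{(n)}\le\frac{R+\|\hat t\|}{\|\hat S\|}+\frac{4\|\hat t\|}{\mathcal JR}.$$

Letting $j\to\infty$ and then $R\to\infty$ proves (ii). $\square$

### A.3. Proof of Proposition 2.2

*Necessity.* If $3I=[u,v]$, then $\Gamma_1(u,v)\ge|I|\int_Iw$. Thus $\Theta(1)<\infty$ implies (2.3) for all sufficiently short intervals. Cutting an arbitrary interval into a fixed number of equal pieces then gives (2.3) in general.

If (2.3) fails, we therefore have $\Theta(p)\ge p\,\Theta(1)=\infty$ for every $p>0$. So (2.2) holds for every $X$.

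*Sufficiency.* Assume (2.3). Take a Whitney partition of $(u,v)$: the length of each piece $I$ is comparable to its distance from $\{u,v\}$, and the triples $3I$ lie in $(u,v)$ with bounded overlap. Then

$$\Gamma_1(u,v)\le C\sum_I|I|\int_Iw\le C\Big(\sum_I\int_{3I}\sqrt w\Big)^2\le C(\Lambda(v)-\Lambda(u))^2. \tag{A.6}$$

We show that, if $\mathcal J<\infty$ and $|V|\le b$ for a constant $b$,

$$\mathrm EB_n[V]\to\tfrac12\mathcal J\operatorname{Var}V. \tag{A.7}$$

For bounded $X$, this gives (A.4).

First we replace $\varphi_n'$ by $w$ in (A.3), following the idea of Hoeffding's centering argument [9]. By (A.1),

$$\|\varphi_n-\varphi\|_1\le3\delta\int_0^1\sqrt{r(1-r)}\,|w(r)|\,dr,$$

and this bound also holds for signed $w$. If $w$ is smooth and compactly supported, Taylor's formula gives $\|\varphi_n-\varphi\|_1=O(1/n)$. By approximation, $\|\varphi_n-\varphi\|_1=o(\delta)$ under (S).

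The function $\kappa_{\delta V}(z,\cdot)$ is 1-Lipschitz and vanishes outside $(G(z-b\delta),G(z+b\delta))$. A given $r$ lies in that interval for a set of $z$ of measure at most $2b\delta$. Hence $r\mapsto\int\kappa_{\delta V}(z,r)\,dz$ is $2b\delta$-Lipschitz and vanishes at $0$ and $1$. Integration by parts shows that the replacement changes (A.3) by at most $2nb\delta\|\varphi_n-\varphi\|_1=o(1)$.

It remains to integrate over $z$ the function

$$\gamma_n(z):=n\int\kappa_{\delta V}(z,r)w(r)\,dr=n\{\mathrm E\Psi(G(z+\delta V))-\Psi(\mathrm EG(z+\delta V))\},\qquad\Psi'=\varphi.$$

By (A.6),

$$0\le\gamma_n(z)\le C\delta^{-2}\big(f(z+b\delta)-f(z-b\delta)\big)^2.$$

As $f'\in L^2$, the right-hand side converges a.e. and in $L^1$ to $4Cb^2f'^2$. In particular, $\gamma_n\to0$ a.e. on $\{g=0\}$.

For a.e. $z$ with $g(z)>0$, the function $G$ is differentiable at $z$ and $\varphi$ is differentiable at $G(z)$. A second-order expansion of $\Psi$ then gives $\gamma_n(z)\to\frac12w(G(z))g^2(z)\operatorname{Var}V$. The generalized dominated convergence theorem proves (A.7). $\square$

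### A.4. Proof of Proposition 2.3

Let $\theta(p)$ equal $p$, $p\log(e/p)$ or $p^{2-\alpha}$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. This function is increasing on $[0,1]$. The conditions in (ii) and (iii) are equivalent to

$$\sup_xx^2\,\theta(p(x))<\infty, \tag{A.8}$$

and in case (i), (A.8) follows from Chebyshev's inequality. For $0<r\le v\le1/2$, (2.4) gives

$$\Lambda(v)\asymp v\sqrt{w_0(v)}\asymp\Lambda(v)-\Lambda(v/2),\qquad w_0(r)\le(v/r)^{\alpha_0}w_0(v). \tag{A.9}$$

The corresponding statements hold at the other endpoint.

*Necessity.* By reflection, assume that $\alpha=\alpha_0$. Since $w_0(sv)/w_0(v)\to s^{-\alpha}$ as $v\downarrow0$, Fatou's lemma gives

$$\Theta(p)\ge\liminf_{v\downarrow0}\frac{\Gamma_p(0,v)}{\Lambda^2(v)}\ge c\int_0^1\min\{s,p(1-s)\}\,s^{-\alpha}ds\ge c\,\theta(p).$$

Failure of (A.8) thus implies (2.2).

*Sufficiency.* Assume (A.8) and $\mathcal J<\infty$. On any interval $I$ with $3I\subset[0,1]$, the function $w$ varies by a bounded factor. So (2.3) holds, and (A.7) is available.

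*Step 1: $\varphi_n'\le Cw$.* With $K\sim\mathrm{Bin}(n-2,u)$,

$$\varphi_n'(u)=(n-1)\mathrm E[a(K+2)-a(K+1)]\le C\,\mathrm E\Big[w_0\Big(\frac{K+1}n\Big)+w_1\Big(\frac{n-1-K}n\Big)\Big].$$

For all $s,u\in(0,1)$, we have $w_i(s)\le Cw_i(u)(1+u^2/s^2)$. Also,

$$\mathrm E\Big(\frac{nu}{K+1}\Big)^2\le\mathrm E\,\frac{2n^2u^2}{(K+1)(K+2)}\le4.$$

This bounds the first term by $Cw_0(u)$. The second term is symmetric.

*Step 2: truncation.* Fix $t\neq0$ and let $V:=t'X$. Since $\mathrm EV^2<\infty$, we can choose $\varepsilon_n\to0$ with $\varepsilon_n\sqrt n\to\infty$ and $n\mathrm P(|V|>\varepsilon_n\sqrt n)\to0$. We verify (A.4) for $\tilde B_n:=B_n[V1\{|V|\le\varepsilon_n\sqrt n\}]$. Put

$$V^0:=V1\{|V|\le M\},\qquad V^\pm:=V1\{M<\pm V\le\varepsilon_n\sqrt n\}.$$

For $\eta\in(0,1)$ and $n$ large, convexity gives

$$\tilde B_n\le(1-\eta)B_n\Big[\frac{V^0}{1-\eta}\Big]+\frac\eta2B_n\Big[\frac{2V^+}\eta\Big]+\frac\eta2B_n\Big[\frac{2V^-}\eta\Big].$$

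By (A.7), the mean of the first term has limit at most $\mathcal J\|t\|^2/(2(1-\eta))$. It therefore suffices to show that, for each fixed $b>0$,

$$\lim_{M\to\infty}\limsup_n\mathrm EB_n[bV^\pm]=0. \tag{A.10}$$

By reflection, we need only treat $V^+$.

*Step 3: dyadic decomposition.* Let $W:=b\delta V^+\ge0$. Let $y$ range over the integer powers of $2$ not exceeding $2b\varepsilon_n$, and put $\pi_y:=\mathrm P(y/2<W\le y)$. The kernel $\kappa_W(z,r)$ vanishes for $r\le G(z)$. For $r>G(z)$, it is at most

$$\min\Big\{r-G(z),\ \sum_y\pi_y\,(G(z+y)-r)_+\Big\}.$$

By (A.3), Step 1 and the subadditivity of $x\mapsto\min(r-G(z),x)$,

$$\mathrm EB_n[bV^+]\le Cn\sum_y\int\Gamma_{\pi_y}\big(G(z),G(z+y)\big)\,dz. \tag{A.11}$$

Write $u:=G(z)$ and $v:=G(z+y)$; pairs with $u=v$ contribute nothing. Call the pair *near* if $v\le4u$ and $1-u\le4(1-v)$, and *far* otherwise.

For near pairs, $w$ varies by a bounded factor on $[u,v]$, so that $\Gamma_p(u,v)\le Cp(\Lambda(v)-\Lambda(u))^2$. Since $\int(f(z+y)-f(z))^2dz\le y^2\mathcal J$, their contribution to (A.11) is at most

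$$Cn\mathcal J\sum_y\pi_yy^2\le Cb^2\mathcal J\,\mathrm E[V^2;|V|>M]. \tag{A.12}$$

*Step 4: far pairs.* Uniform continuity of $G$ gives $v-u\le\zeta_n$ for a deterministic sequence $\zeta_n\to0$. Consider first the pairs with $v>4u$, which satisfy $v\le2\zeta_n$. By (A.9),

$$\Gamma_p(u,v)\le\int_0^v\min(r,pv)\,w(r)\,dr\le C\theta(p)\Lambda^2(v).$$

By (A.8), $n\theta(\pi_y)\le Cy^{-2}$, where $C$ now depends on $b$ and $t$. These pairs therefore contribute at most

$$C\sum_yy^{-2}\int\Lambda^2(G(z+y))\,1\{4G(z)<G(z+y)\le2\zeta_n\}\,dz. \tag{A.13}$$

Put $z_i:=Q(2^{-i})$ and $l_i:=z_i-z_{i+1}>0$. If $2^{-i}\le v<2^{1-i}$, then $u<2^{-i-1}$, so that $z<z_{i+1}$ and $z+y\ge z_i$. The set of such $z$ has measure at most $(y-l_i)_+$, and

$$\sum_yy^{-2}(y-l_i)_+\le2/l_i.$$

For these pairs, (A.9) and the Cauchy–Schwarz inequality also give

$$\Lambda^2(v)\le C\big(f(z_i)-f(z_{i+1})\big)^2\le Cl_i\int_{z_{i+1}}^{z_i}f'^2.$$

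Summing over $i$ bounds (A.13) by $C\int_{\{G\le2\zeta_n\}}f'^2$, which tends to zero.

The remaining far pairs satisfy $1-u>4(1-v)$ and $1-u\le2\zeta_n$. For them,

$$\Gamma_p(u,v)\le p\int_u^1(1-r)w(r)\,dr\le C\theta(p)\big(\Lambda(1)-\Lambda(u)\big)^2.$$

The same summation, with the quantiles $Q(1-2^{-i})$, bounds their contribution by $C\int_{\{G\ge1-2\zeta_n\}}f'^2$, which also tends to zero. Together with (A.12), this proves (A.10). $\square$

### A.5. Proof of Proposition 2.4

By reflection, assume that a maximal interval of constancy of $\varphi$ has left endpoint $b\in(0,1)$. For large $i$, choose $u_i\uparrow b$ with $\Lambda(b)-\Lambda(u_i)=2^{-i}$. The lengths $l_i:=u_{i+1}-u_i$ tend to zero, so $l_{i+1}\le l_i$ infinitely often.

Fix $p>0$ and put $v_i:=b+(b-u_i)/p$. For all sufficiently large such $i$, we have $\Lambda(v_i)=\Lambda(b)$ and

$$\Gamma_p(u_i,v_i)\ge l_i\int_{u_{i+1}}^{u_{i+2}}w\ge\frac{l_i}{l_{i+1}}\,4^{-i-2}\ge\frac{(\Lambda(v_i)-\Lambda(u_i))^2}{16}.$$

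Hence $\Theta(p)\ge1/16$ for every $p>0$, and (2.2) holds whenever $X$ is unbounded. Propositions 2.1 and 2.2 complete the proof. $\square$

### A.6. Proof of Proposition 2.5

We first show that $\mathcal J$ is lower semicontinuous under weak convergence. Let $b\ge0$ be bounded, upper semicontinuous and compactly supported in $(0,1)$. Since $Q'=1/h$ a.e. and $hw\ge2b\sqrt w-b^2/h$,

$$\mathcal J(g)\ge2\int b\sqrt w-\int b^2\,dQ. \tag{A.14}$$

Weak convergence of distributions implies vague convergence of the measures $dQ$ on $(0,1)$. The right-hand side of (A.14) is therefore lower semicontinuous in $G$.

Its supremum over $b$ equals $\mathcal J(g)$. Indeed, Lusin's theorem provides increasing compact sets $K\subset(0,1)$, with measure tending to one, that carry no singular part of $dQ$ and on which $h\sqrt w$ is continuous. The choice $b=h\sqrt w\,1_K$ turns the right-hand side of (A.14) into $\int_Khw$. Lower semicontinuity of $\mathcal J$ follows.

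The mean absolute difference between residuals and errors is $O_{\rm P}(n^{-1/2})$. Hence the Lévy distance from $F_n$ to $G$ is $O_{\rm P}(n^{-1/4})$. With probability tending to one, the estimator thus lies between $\mathcal J(g)$ and the infimum of $\mathcal J$ over the Lévy ball of radius $2n^{-1/5}$ around $G$. By lower semicontinuity, that infimum tends to $\mathcal J(g)$. $\square$

## References

[1] Cassart, D., Hallin, M. and Paindaveine, D. (2010). On the estimation of cross-information quantities in rank-based inference. *IMS Collections* **7** 35–45.

[2] Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Annals of Mathematical Statistics* **29** 972–994.

[3] Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics* **16** 1390–1420.

[4] Gutenbrunner, C. and Jurečková, J. (1992). Regression rank scores and regression quantiles. *Annals of Statistics* **20** 305–330.

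[5] Hájek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Annals of Mathematical Statistics* **39** 325–346.

[6] Hallin, M., Oja, H. and Paindaveine, D. (2006). Semiparametrically efficient rank-based inference for shape II. Optimal R-estimation of shape. *Annals of Statistics* **34** 2757–2789.

[7] Heiler, S. and Willers, R. (1988). Asymptotic normality of R-estimates in the linear model. *Statistics* **19** 173–184.

[8] Hodges, J. L., Jr. and Lehmann, E. L. (1961). Comparison of the normal scores and Wilcoxon tests. *Proceedings of the Fourth Berkeley Symposium* **1** 307–317.

[9] Hoeffding, W. (1973). On the centering of a simple linear rank statistic. *Annals of Statistics* **1** 54–66.

[10] Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Annals of Mathematical Statistics* **43** 1449–1458.

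[11] Jurečková, J. (1969). Asymptotic linearity of a rank statistic in regression parameter. *Annals of Mathematical Statistics* **40** 1889–1900.

[12] Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* **26** 755–770.

[13] Koul, H. L. (1969). Asymptotic behavior of Wilcoxon type confidence regions in multiple linear regression. *Annals of Mathematical Statistics* **40** 1950–1979.

[14] Koul, H. L. (2002). *Weighted Empirical Processes in Dynamic Nonlinear Models*, 2nd edition. Springer, New York.

[15] Olshen, R. A. (1967). Sign and Wilcoxon tests for linearity. *Annals of Mathematical Statistics* **38** 1759–1769.

[16] Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7** 186–199.
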